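# A Fourier Proof of the Sampling Theorem for Nonlinear Systems with Bounded Koopman Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Yue, Mauroy, Gonçalves and Yuan gave a critical sampling period for an $n$-dimensional nonlinear system that has $n$ Koopman eigenfunctions with independent gradients. The generator is free of aliases on some such eigenspace exactly when the sampling period is below the critical one. We prove both directions of this theorem without logarithms, Jordan forms or functional calculus. The main step is one integration by parts. Together with Liouville's theorem, the same step excludes aliases below the critical period for bounded generators on infinite-dimensional invariant spaces. Two examples mark the limits of the converse: in infinite dimensions an alias need not exist above the critical period, and on an eigenspace a generator alias need not come from a flow on the state space.

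**Index Terms.** Aliasing, Koopman generator, sampled data, system identification.

## I. Introduction

A differential equation is usually identified from snapshots of its solutions. If the snapshots are far apart, different equations can explain them equally well. Yue et al. [2] determined when this happens for linear systems, and Zeng et al. [1] extended the criterion to nonlinear systems through the Koopman operator. The criterion asks that the sampling frequency exceed twice the largest imaginary part, in absolute value, in the spectrum of the generator on a suitable invariant space.

This paper gives a simpler proof of that criterion. Suppose two generators produce the same samples. Running one forward and the other backward gives a periodic motion. Its nonzero harmonics are too fast for the two generators to produce, so the motion is constant and the generators agree. We obtain the following results.

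1. For systems with a valid eigenspace, we prove both directions of the main theorem of [1] (Theorem 1 and Proposition 2 there). As in [1], aliasing is expressed through generators. Below the critical period we also deduce uniqueness of the vector field within the corresponding class.
2. For bounded generators on Banach spaces, we prove that the bound of [1, Theorem 2] excludes aliases. We also prove that it is necessary and sufficient for sampling to be injective on the aliasing space, and for the principal logarithm to return the generator.
3. Two further converse assertions of [1] fail without extra hypotheses, and we give counterexamples. They are the existence of a generator alias in infinite dimensions, and the existence of an alias that is itself a flow on the given state space.

Earlier proofs go through the theory of logarithms. The proof in [2] quotes the uniqueness of the principal matrix logarithm, which [4] derives using Jordan forms. The proof in [1], and its later analogue for signals [3], quote results on operator logarithms from [5] and [6]; see also [7]. The shortest other route we know is the identity $\operatorname{Log}(e^B)=B$. It rests on the holomorphic functional calculus, with its spectral mapping and composition theorems [8, Ch. 10]. Here the main theorem needs only the fact that a continuous function is determined by its Fourier coefficients. The infinite-dimensional case also uses analyticity of the resolvent and Liouville's theorem.

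The ingredients are classical, and the contribution is their combination. Lemma 1 is the computation behind the spectral mapping theorem for the point spectrum of a semigroup [10, Sec. IV.3]. Our use of the map $C\mapsto BC-CA$ follows Schmoeger's use of inner derivations [9]. The Liouville step is a standard proof of the uniqueness part of the Sylvester–Rosenblum theorem [11]. All these steps are proved below.

Section II states the problem, and Section III contains the lemma. Sections IV and V treat eigenspaces and general invariant spaces. Section VI gives the examples, and Section VII concludes.

### A. Notations

Banach spaces are complex and nonzero. The bounded operators on $X$ form $\mathcal L(X)$. For $B\in\mathcal L(X)$ with spectrum $\sigma(B)$, put
$$\beta(B)=\max\{|\operatorname{Im}z|:z\in\sigma(B)\}.$$
The sampling period is $T_s>0$, and $\omega_s=2\pi/T_s$. We set $\pi/0=\infty$. Statement numbers in [1] refer to its arXiv version.

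## II. Problem Formulation

### A. A motivating example

In a suitable complex coordinate, the rotating rod of [1] obeys $\dot z=\lambda z$, with $\lambda=\alpha+i\nu$ and $\nu>0$. Suppose that a second model $\dot z=\mu z$, with $|\operatorname{Im}\mu|\le\nu$, gives the same samples.

The ratio $e^{(\mu-\lambda)t}$ of the two motions is then $T_s$-periodic. It is therefore constant or has frequency at least $\omega_s$. Its frequency is at most $2\nu$, so $\omega_s>2\nu$ forces $\mu=\lambda$. We will repeat this argument with operators in place of numbers.

### B. Definitions

Let $\dot x=f(x)$ be a $C^1$ system on $\mathcal M\subset\mathbb R^n$, with flow $S^t:\mathcal M\to\mathcal M$ for $t\ge0$. The data consist of the map $S^{T_s}$. The Koopman operators act on observables $g:\mathcal M\to\mathbb C$ by $U^tg=g\circ S^t$. Spaces of equivalence classes, such as $L^2$, are allowed if distinct continuous functions give distinct classes.

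**Definition 1 (Valid spaces).** A Banach space $\mathcal F$ of observables is *valid* for $f$ if

(i) $U^t$ restricts to a strongly continuous semigroup on $\mathcal F$ with a bounded generator $L_{\mathcal F}$;

(ii) $\mathcal F$ contains $C^1$ functions $g_1,\dots,g_n$ whose gradients are linearly independent at every point of $\mathcal M$.

A *valid eigenspace* is a space $\mathcal F_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$, where the $\phi_j$ are as in (ii) and $U^t\phi_j=e^{\lambda_jt}\phi_j$. It satisfies (i) with $L_{\mathcal F_n}\phi_j=\lambda_j\phi_j$.

Under (i), the function $t\mapsto U^te^{-tL_{\mathcal F}}g$ has zero derivative for each $g\in\mathcal F$. Hence
$$U^t|_{\mathcal F}=e^{tL_{\mathcal F}}.\tag{1}$$

**Definition 2 (Aliases).** The *aliasing space* of a valid space $\mathcal F$ is
$$\mathscr I_{\mathcal F}=\{B\in\mathcal L(\mathcal F):\beta(B)\le\beta(L_{\mathcal F})\}.$$
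A *generator alias* on $\mathcal F$ is an operator $B\in\mathscr I_{\mathcal F}$ with $B\ne L_{\mathcal F}$ and $e^{T_sB}=U^{T_s}|_{\mathcal F}$.

A *vector-field alias* on $\mathcal F$ is a $C^1$ field $\hat f\ne f$, with flow $\hat S^t:\mathcal M\to\mathcal M$, such that $\hat S^{T_s}=S^{T_s}$, the space $\mathcal F$ is valid for $\hat f$, and the generator $\hat L_{\mathcal F}$ belongs to $\mathscr I_{\mathcal F}$.

**Remark 1.** Aliasing spaces and generator aliases are those of [1, Definitions 7–10]. That paper specifies the competing systems only through their generators. It equates "no system alias" with the absence of generator aliases on at least one of the spaces considered [1, Remark 4, Lemmas 1 and 5]. We use the same criterion, and prove its relation to vector fields separately.

## III. Analysis of Aliasing by Periodic Solutions

### A. From vector fields to generators

**Proposition 1.** *A valid space with no generator alias has no vector-field alias.*

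*Proof.* Suppose that $\hat f$ is a vector-field alias. By (1), $e^{T_s\hat L_{\mathcal F}}=U^{T_s}|_{\mathcal F}$. There is no generator alias, so $\hat L_{\mathcal F}=L_{\mathcal F}$. By (1) again, $g_j\circ\hat S^t=g_j\circ S^t$ for all $t\ge0$. Differentiation at $t=0$ gives $(\hat f-f)\cdot\nabla g_j=0$ for all $j$. Thus $\hat f=f$, a contradiction. ∎

### B. Periodic solutions of linear equations

**Lemma 1.** *Let $D\in\mathcal L(X)$, and let $v$ solve $\dot v=Dv$ with $v(T_s)=v(0)$. If $D$ has no eigenvalue $ik\omega_s$ with $k\in\mathbb Z\setminus\{0\}$, then $Dv(0)=0$.*

*Proof.* Put $v_k=\int_0^{T_s}e^{-ik\omega_st}v(t)\,dt$. In an integration by parts the boundary terms cancel, so
$$Dv_k=\int_0^{T_s}e^{-ik\omega_st}\dot v(t)\,dt=ik\omega_sv_k.$$
Hence $v_k=0$ for $k\ne0$. By uniqueness of Fourier coefficients, $\ell(v(t))$ is constant for every bounded linear functional $\ell$. So $v$ is constant, and $Dv(0)=\dot v(0)=0$. ∎

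## IV. Sampling Theorem on Koopman Eigenspaces

### A. Generator aliasing on an eigenspace

**Proposition 2.** *A valid eigenspace $\mathcal F_n$ has no generator alias if and only if $\omega_s>2\beta(L_{\mathcal F_n})$.*

*Proof. Sufficiency.* Let $B\in\mathscr I_{\mathcal F_n}$ satisfy $e^{T_sB}=U^{T_s}|_{\mathcal F_n}$. For each $j$, the function $v(t)=e^{t(B-\lambda_j)}\phi_j$ satisfies $v(T_s)=\phi_j=v(0)$. Every eigenvalue $z$ of $B-\lambda_j$ has
$$|\operatorname{Im}z|\le2\beta(L_{\mathcal F_n})<\omega_s.$$
Lemma 1 gives $B\phi_j=\lambda_j\phi_j$. Hence $B=L_{\mathcal F_n}$.

*Necessity.* Suppose $\omega_s\le2\beta(L_{\mathcal F_n})$. Let $\epsilon_j$ be the sign of $\operatorname{Im}\lambda_j$ if $|\operatorname{Im}\lambda_j|\ge\omega_s/2$, and let $\epsilon_j=0$ otherwise. Define
$$B\phi_j=\mu_j\phi_j,\qquad\mu_j=\lambda_j-i\epsilon_j\omega_s.\tag{2}$$
Then $e^{T_s\mu_j}=e^{T_s\lambda_j}$ and $|\operatorname{Im}\mu_j|\le|\operatorname{Im}\lambda_j|$. Some $\epsilon_j$ is nonzero, so $B$ is a generator alias. ∎

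### B. Main theorem

**Theorem 1 (Critical sampling period).** *Assume that the system has a valid eigenspace. Then some valid eigenspace has no generator alias if and only if*
$$\omega_s>2\inf_{\mathcal F_n}\beta(L_{\mathcal F_n}).$$
*This is the condition $T_s<T_\gamma$, where*
$$\boxed{T_\gamma=\sup_{\mathcal F_n}\frac{\pi}{\max|\operatorname{Im}\sigma(L_{\mathcal F_n})|}}$$
*and $\mathcal F_n$ ranges over the valid eigenspaces. An eigenspace with no generator alias has no vector-field alias either.*

*Proof.* The strict inequality holds exactly when $\omega_s>2\beta(L_{\mathcal F_n})$ for some $\mathcal F_n$. Apply Propositions 2 and 1. ∎

This completes the proof of the main theorem. In [1] the formulas are written with a minimum and a maximum over the spaces. We do not need these extrema to be attained.

### C. Aliases that are vector fields

The operator (2) comes from a real system whenever the state space admits the rotation that it introduces.

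**Proposition 3.** *Let $\mathcal M$ be open, and let $\mathcal F_n$ be a valid eigenspace with $\omega_s\le2\beta(L_{\mathcal F_n})$. Suppose that $\Phi=(\phi_1,\dots,\phi_n)$ is a $C^2$ embedding of $\mathcal M$ in $\mathbb C^n$. Suppose also that its image is invariant under the rotations $R^t=\operatorname{diag}(e^{-i\epsilon_j\omega_st})$. Then $\mathcal F_n$ has a vector-field alias.*

*Proof.* Put $\hat S^t=\Phi^{-1}\circ R^t\circ\Phi\circ S^t$. Then $\Phi\circ\hat S^t=\operatorname{diag}(e^{\mu_jt})\Phi$. So $\hat S^t$ is a flow on $\mathcal M$ that is $C^2$ in $(t,x)$, and its velocity field $\hat f$ is $C^1$. Its generator on $\mathcal F_n$ is the alias (2), so $\hat f\ne f$. Finally, $R^{T_s}=I$ gives $\hat S^{T_s}=S^{T_s}$. ∎

The invariance holds, for instance, if $\Phi(\mathcal M)$ is a product of real intervals, unit circles, and planes $\{(z,\bar z):z\in\mathbb C\}$. These factors correspond to real eigenfunctions, phases and conjugate pairs. Example b) in Section VI shows that the invariance hypothesis cannot be dropped.

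## V. Sampling Theorem with Continuous or Residual Spectrum

### A. Generator aliasing on a Banach space

When eigenfunctions are not available, we apply Lemma 1 in the space of operators.

**Proposition 4.** *Let $X$ be a Banach space and $c\ge0$. The map $B\mapsto e^{T_sB}$ is injective on $\{B\in\mathcal L(X):\beta(B)\le c\}$ if and only if $\omega_s>2c$.*

*Proof. Sufficiency.* Let $A$ and $B$ belong to this set, with $e^{T_sA}=e^{T_sB}$. Define $D$ on $\mathcal L(X)$ by $DC=BC-CA$. The function $W(t)=e^{tB}e^{-tA}$ satisfies
$$\dot W=DW,\qquad W(T_s)=I=W(0).$$

To check the hypothesis of Lemma 1, suppose $DC=ik\omega_sC$ with $k\in\mathbb Z\setminus\{0\}$. Then $BC=CA_k$, where $A_k=A+ik\omega_s$. On $\sigma(A_k)$ we have $|\operatorname{Im}z|\ge\omega_s-c>c$, so $\sigma(A_k)$ and $\sigma(B)$ are disjoint. Outside both spectra,
$$(z-B)^{-1}C=C(z-A_k)^{-1}.$$
The left side is analytic off $\sigma(B)$, and the right side is analytic off $\sigma(A_k)$. Together they define an entire function that tends to $0$ at infinity. It vanishes by Liouville's theorem, so $C=0$.

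Lemma 1 now gives $B-A=DW(0)=0$.

*Necessity.* If $\omega_s\le2c$, both operators $\pm\frac{i\omega_s}{2}I$ belong to the set, and both are mapped to $-I$. ∎

### B. Main theorem

**Theorem 2 (Critical sampling period for bounded generators).** *Let $\mathfrak F$ be a nonempty family of valid spaces, and put*
$$\boxed{T_{\gamma,e}=\sup_{\mathcal F\in\mathfrak F}\frac{\pi}{\max|\operatorname{Im}\sigma(L_{\mathcal F})|}}$$
*The following are equivalent.*

*(a) $T_s<T_{\gamma,e}$.*

*(b) For some $\mathcal F\in\mathfrak F$, the map $B\mapsto e^{T_sB}$ is injective on $\mathscr I_{\mathcal F}$.*

*(c) For some $\mathcal F\in\mathfrak F$, the operator $T_sL_{\mathcal F}$ is the unique principal logarithm of $U^{T_s}|_{\mathcal F}$, that is,*
$$\{B\in\mathcal L(\mathcal F):e^{T_sB}=U^{T_s}|_{\mathcal F},\ \beta(B)<\omega_s/2\}=\{L_{\mathcal F}\}.$$

*A space as in (b) or (c) has no generator alias and no vector-field alias.*

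*Proof.* Condition (a) says that $\omega_s>2\beta(L_{\mathcal F})$ for some $\mathcal F\in\mathfrak F$. For a given $\mathcal F$, this inequality is equivalent to the property in (b) by Proposition 4. It follows at once from the property in (c). It also implies that property, by Proposition 4 with $c=\max\{\beta(B),\beta(L_{\mathcal F})\}$. The last assertion follows from (b) and Proposition 1. ∎

**Remark 2.** Condition (ii) of Definition 1 is used here only for the assertion about vector fields. The assertions about generators therefore hold under Assumption 1 of [1] alone. Condition (ii) is the recovery condition of [1, Proposition 3]. It does not follow from infinite dimension, as the functions of $r$ alone in Example c) show.

**Remark 3.** Suppose that $L_{\mathcal F}$ is a normal operator on a Hilbert space and that $\omega_s<2\beta(L_{\mathcal F})$. Let $P_\pm$ be its spectral projections for the half-planes $\pm\operatorname{Im}z>\omega_s/2$. At least one is nonzero. By the spectral theorem and the computation following (2), $L_{\mathcal F}-i\omega_s(P_+-P_-)$ is a generator alias. Example c) shows that a general bounded generator need not have one.

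## VI. Examples

*a) Systems with an equilibrium.* Let $x^*$ be an interior equilibrium with Jacobian $J$, and let $\mathcal F_n$ be any valid eigenspace. Differentiating $\phi_j\circ S^t=e^{\lambda_jt}\phi_j$ at $x^*$ gives
$$\nabla\phi_j(x^*)^{\mathsf T}e^{tJ}=e^{\lambda_jt}\nabla\phi_j(x^*)^{\mathsf T}.$$
The gradients thus form a basis of left eigenvectors of $J$, with eigenvalues $\lambda_j$. Hence $T_\gamma=\pi/\beta(J)$ whenever a valid eigenspace exists.

For the rod on $\mathcal M=\mathbb C$, the space $\operatorname{span}\{z,\bar z\}$ is a valid eigenspace, and $T_\gamma=\pi/\nu$. Proposition 3 gives a vector-field alias on it for every $T_s\ge T_\gamma$.

*b) Generator aliases without a vector-field alias.* Take $\dot z=\lambda z$ with $\lambda=-1+i$, on the open set
$$\mathcal M=\mathbb C\setminus\Gamma,\qquad\Gamma=\{e^{-\lambda s}:s\ge0\}.$$
This set is forward invariant because $\Gamma$ is a backward orbit. The space $\operatorname{span}\{z,\bar z\}$ is a valid eigenspace, so $T_\gamma=\pi$ by Example a). We claim that, for every $T_s\notin\pi\mathbb Z$, no other $C^1$ field with a flow on $\mathcal M$ has the same sampled map.

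Put $q=e^{\lambda T_s}$, so that $|q|<1$ and $q\notin\mathbb R$. Suppose $\hat S^{T_s}(z)=qz$. Then $\hat S^t(qz)=q\hat S^t(z)$, and hence $\hat f(qz)=q\hat f(z)$. It follows that $\hat f(0)=0$ and that the Jacobian of $\hat f$ at $0$ commutes with multiplication by $q$. Since $q$ is not real, this Jacobian is multiplication by a complex number $\mu$. Therefore
$$\hat f(z)=\lim_{m\to\infty}q^{-m}\hat f(q^mz)=\mu z,$$
and $e^{\mu T_s}=q$ gives $\mu=\lambda+ik\omega_s$ for some integer $k$.

Suppose $k\ne0$. The only point of $\Gamma$ with modulus $e^s$ is $e^{-\lambda s}$, so $e^{-\mu s}\in\mathcal M$ for small $s>0$. The trajectory of this point would reach $1\notin\mathcal M$ at time $s$, a contradiction. Thus $\hat f=f$.

The necessity in Theorem 1 therefore cannot be transferred from generators to flows on $\mathcal M$ without an additional hypothesis.

*c) No generator alias in a range of periods above $T_{\gamma,e}$.* Consider the action–angle system of [12] and [1, Remark 5],
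$$\dot r=0,\qquad\dot\theta=r,$$
on the annulus $a<r<b$, where $0<a<b$. Let $\mathfrak F$ consist of all valid spaces that embed continuously in $L^1_{\rm loc}(\mathcal M)$. It includes the subspace of $L^2$ used in [1]. We show that $T_{\gamma,e}=\pi/b$, and that one member of $\mathfrak F$ has no alias for any $T_s<2\pi/(a+b)$.

*Every $\mathcal F\in\mathfrak F$ has $\beta(L_{\mathcal F})\ge b$.* For $u\in\mathcal F$ write
$$u^{[m]}(r)=\int_0^{2\pi}u(r,\theta)e^{-im\theta}\,d\theta.$$
Then $(U^tu)^{[m]}=e^{imrt}u^{[m]}$. Differentiation in $L^1_{\rm loc}$ gives $(L_{\mathcal F}u)^{[m]}=imr\,u^{[m]}$.

Fix $r_0\in(a,b)$. By validity, some $C^1$ function $g\in\mathcal F$ is nonconstant on the circle $r=r_0$. So $g^{[m]}(r_0)\ne0$ for some $m\ne0$. A solution of $(L_{\mathcal F}-imr_0)u=g$ would have
$$u^{[m]}(r)=\frac{g^{[m]}(r)}{im(r-r_0)},$$
which is not integrable near $r_0$. Hence $imr_0\in\sigma(L_{\mathcal F})$. Since $r_0$ is arbitrary, $\beta(L_{\mathcal F})\ge b$. The spectrum is also uncountable, so this system has no valid eigenspace.

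*A space that attains the bound.* Let $\mathcal F_*$ be the Banach space of functions $h(r)e^{i\theta}$ with $h(r)=\sum_{m\ge0}c_mr^m$ and finite norm $\sum_{m\ge0}|c_m|b^m$. Its generator is multiplication by $ir$, which has norm $b$. It contains $e^{i\theta}$ and $re^{i\theta}$, whose gradients are independent. Thus $\mathcal F_*\in\mathfrak F$, $\beta(L_{\mathcal F_*})=b$ and $T_{\gamma,e}=\pi/b$.

*This space has no alias when $\omega_s>a+b$.* Let $\beta(B)\le b$ and $e^{T_sB}=U^{T_s}|_{\mathcal F_*}$. Take any $r$ with $a<r<\min\{b,\omega_s-b\}$. The bounded functional $\delta_r(g)=g(r,0)$ satisfies $\delta_re^{T_s(B-ir)}=\delta_r$.

For $k\ne0$ we have $|r+k\omega_s|\ge\omega_s-r>b$, so $B-ir-ik\omega_s$ is invertible. Lemma 1 therefore applies on the dual space, with $D\ell=\ell\circ(B-ir)$. It gives
$$\delta_rB=ir\,\delta_r=\delta_rL_{\mathcal F_*}.$$
For each $g\in\mathcal F_*$, the radial factor of $(B-L_{\mathcal F_*})g$ thus vanishes on an interval. It is analytic, so it vanishes identically. Hence $B=L_{\mathcal F_*}$, and by Proposition 1 there is no vector-field alias either.

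The "only if" assertion of [1, Proposition 4] therefore fails throughout the range $\pi/b\le T_s<2\pi/(a+b)$. The same holds for every subfamily of $\mathfrak F$ that contains $\mathcal F_*$.

## VII. Conclusion

On a valid eigenspace, the sampling theorem follows from one Fourier computation and one shift of eigenvalues. For a bounded generator on a Banach space, the same computation and Liouville's theorem give uniqueness below the critical period. Above that period, generator aliases exist on eigenspaces and for normal generators, but they need not exist in general. Whether an alias comes from a vector field depends also on the state space.
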